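# Neural Networks are Maximally Nonlinear Interpolators: Tight Bounds on Linear Rules for Two-layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel machines, random feature models and splines all depend linearly on the labels. We ask how close any such rule can come to the minimum weight decay cost of interpolating $n$ samples with a two-layer ReLU network. With one input variable, a constant factor is achievable. With two, every linear rule loses a factor of order $\sqrt n$, both on well separated and on random inputs, even when the labels come from a single neuron. This is the largest possible loss, since a suitable kernel always achieves $\sqrt n$. The same bound holds up to $\sqrt{\log n}$ for random inputs of any fixed dimension $p\ge3$, whereas grids lose only $n^{1/p}$ up to logarithms. For random inputs of high dimension, the loss jumps from a constant to order $\sqrt n$ when $n$ passes a constant multiple of the dimension.

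## 1 Introduction

Pilanci and Ergen (2020) showed that weight decay in a two-layer ReLU network induces a norm on label vectors, the *Neural Gauge*, and that a convex program computes it. Their program selects neurons after seeing the labels. In this paper we measure what that selection is worth. We allow a competitor to do any amount of work on the inputs, require only that its predictor be linear in the labels, and ask how close it can come to the Neural Gauge.

### 1.1 Related work and overview

For univariate inputs with unpenalized biases, the linear spline is essentially a minimum norm interpolant (Savarese et al., 2019; Hanin, 2021). For multivariate inputs, the network norm is described by the Radon transform (Ongie et al., 2020). Known separations between networks and linear methods concern approximation error (Yehudai and Shamir, 2019; Hsu et al., 2021) or statistical rates (Parhi and Nowak, 2023). They do not address the norm of the interpolant.

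Our question is Whitney's linear extension problem for the network norm. For $C^m$ spaces, and for Sobolev spaces whose exponent exceeds the dimension, every finite set has a linear interpolation rule that is optimal up to a constant independent of the set (Fefferman, 2007; Fefferman et al., 2014). Linear extension can fail for norms of $L^1$ type, as in Peetre's (1979) theorem on boundary traces. For the network norm, Parhi and Nowak (2023) study extension from a bounded domain. To our knowledge, no lower bound growing with $n$ was known for finite sets in fixed dimension.

Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be distinct inputs. We include the bias by writing $x=(\xi,1)\in\mathbb R^d$, $d=p+1$, and we let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$. Neurons are written $u=(w,u_d)$, and $\mathbb S$ is the unit sphere of $\mathbb R^d$. For a finite signed measure $\mu$ on $\mathbb S$, define
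$$
f_\mu(\xi)=\int (x^Tu)_+\,d\mu(u),\qquad \|f\|=\inf\{\|\mu\|_{TV}: f_\mu=f\}.
$$
These functions form a Banach space $\mathcal F$, which contains the networks of all widths. Write $f(X)$ for the vector of values at the inputs. The Neural Gauge is
$$
\|y\|_X=\inf\{\|f\|: f(X)=y\}.
$$
It equals the least cost $\frac12\sum_j(\|u_j\|_2^2+\alpha_j^2)$ of an interpolating network $\sum_j(x^Tu_j)_+\alpha_j$. Its unit ball is the convex hull of $\mathcal Q_X\cup-\mathcal Q_X$, where $\mathcal Q_X=\{(Xu)_+:\|u\|_2\le1\}$ is the rectified ellipsoid (Pilanci and Ergen, 2020). It is finite for every $y$, because we can interpolate along a generic direction.

A *linear rule* is a linear map $T:\mathbb R^n\to\mathcal F$, which may depend arbitrarily on $X$. It *interpolates* if $(Ty)(X)=y$ for all $y$. The description of the unit ball gives
$$
\|T\|:=\sup_{y\ne0}\frac{\|Ty\|}{\|y\|_X}=\sup_{u\in\mathbb S}\|T(Xu)_+\|. \tag{1}
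$$
We study the **price of linearity**
$$
\Lambda(X)=\inf\{\|T\|: T\text{ is an interpolating linear rule}\}\ \ge 1.
$$
By (1), a lower bound on $\Lambda(X)$ says that every interpolating linear rule turns the labels of some single neuron into an expensive network.

## 2 Convex Duality for Linear Rules

For $v\in\mathbb R^n$, let
$$
g_v(u)=v^T(Xu)_+ .
$$
The polar of $\mathcal Q_X\cup-\mathcal Q_X$ consists of those $v$ with $|g_v|\le1$ on $\mathbb S$.

A function $f\in\mathcal F$ has many representing measures. However, their even part, restricted to $\mathbb S\setminus\{\pm e_d\}$, depends only on $f$ (Appendix A.1). We denote it by $\nu_f$. The map $f\mapsto\nu_f$ is linear, and
$$
|f|_0:=\int\|w\|_2\,d|\nu_f|(u)\le\|f\|.
$$
The seminorm $|f|_0$ charges neither for biases nor for affine functions. If $X^Tc=0$, then $g_c$ is even and vanishes at $\pm e_d$, so
$$
c^Tf(X)=\int g_c\,d\nu_f. \tag{2}
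$$

Our lower bounds use the following version of the classical trace duality between projection constants and absolutely summing norms (Garling and Gordon, 1971).

**Lemma 1.** *Let $M\in\mathbb R^{n\times n}$ satisfy $X^TM=0$. Let $\pi$ be a finite positive measure on $\mathbb R^d$ such that*
$$
|g_{Mv}(u)|\le\|w\|_2\int|g_v|\,d\pi\qquad\text{for all } v\in\mathbb R^n,\ u\in\mathbb S. \tag{3}
$$
*Then every linear rule $T$ with $(Ty)(X)=Hy$ satisfies*
$$
|\operatorname{tr}(H^TM)|\le\int|T(Xu')_+|_0\,d\pi(u')\le\|T\|\int\|u'\|_2\,d\pi(u').
$$

*Proof.* Write $\nu_{Te_i}=k_i\rho$ for one finite positive measure $\rho$, and put $k=(k_1,\dots,k_n)$. By linearity, $\nu_{Ty}=(k^Ty)\rho$. Applying (2) to each column of $M$ gives
$$
\operatorname{tr}(H^TM)=\sum_i\int g_{Me_i}(u)k_i(u)\,d\rho(u)=\int g_{Mk(u)}(u)\,d\rho(u).
$$
By (3) and Tonelli's theorem, its absolute value is at most
$$
\iint\|w\|_2\,|k(u)^T(Xu')_+|\,d\rho(u)\,d\pi(u')=\int|T(Xu')_+|_0\,d\pi(u').
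$$
The last inequality of the lemma follows from (1) and homogeneity. ∎

### 2.1 A geometric insight: the Neural Gauge and its best kernel

The smallest ellipsoid containing $\mathcal Q_X\cup-\mathcal Q_X$ is the unit ball of a kernel norm. This gives a general upper bound.

**Proposition 2.** *For every $X$, there is a kernel $\sum_j\lambda_j(x^Tu_j)_+(x'^Tu_j)_+$ whose interpolation rule has norm at most $\sqrt n$. Hence $\Lambda(X)\le\sqrt n$.*

This is the bound of Kadec and Snobar (1971), realized by the optimal design of Kiefer and Wolfowitz (1960). We include the proof in Appendix A.2. The bound uses nothing about ReLUs or the input dimension, so one might expect a large improvement in the plane. We show next that there is none.

## 3 The Price of Linearity in Fixed Dimension

**Theorem 3.**

*(a) If $p=1$ and the inputs lie in $[-1,1]$, then $\Lambda(X)\le2\sqrt2$.*

*(b) Let $p\ge2$. If the inputs lie in $[-1,1]^p$ and have pairwise distances at least $\tau n^{-1/p}$, then $\Lambda(X)\ge c\,n^{1/p}$, where $c>0$ depends only on $p$ and $\tau$.*

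*(c) Let $p\ge2$. Draw the inputs independently from a density that is bounded below by a positive constant on some cube. With probability at least $1-C/n$,*
$$
\Lambda(X)\ge
\begin{cases}
c\sqrt n,& p=2,\\
c\sqrt{n/\log n},& p\ge3,
\end{cases}
$$
*where $c,C>0$ depend only on the density.*

*In particular, $\Lambda(X)=\Theta(\sqrt n)$ for separated and for random inputs in the plane.*

**Remark 3.1.** Place separated planar inputs in a coordinate plane of $\mathbb R^p$. The gauge is unchanged, and restricting a network to that plane does not increase its norm. Hence the worst case of $\Lambda(X)$ is $\Theta(\sqrt n)$, with absolute constants, for every $p\ge2$. The analogue of Fefferman's theorem therefore fails for the network norm at the largest possible rate.

**Remark 3.2.** The proof bounds the middle term in Lemma 1. Thus (b) and (c) hold for the *average* cost of interpolating a random neuron $(\theta^T\xi-b)_+$, where $\theta$ is uniform and $b$ has density proportional to $(1+|b|)^{-4}$. They also hold if the rule pays nothing for biases and for an affine skip connection.

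**Remark 3.3.** Exact interpolation is not essential. The matrices $M$ in the proof have nuclear norm at most $(p+2)\operatorname{tr}M$. So the lower bounds persist, with $c$ halved, whenever the operator norm of $H-I$ is at most $1/(2p+4)$.

**Remark 3.4.** The bounds extend to stable nonlinear rules. Suppose that $\Phi:\mathbb R^n\to\mathcal F$ interpolates and satisfies $\|\Phi(y)-\Phi(y')\|\le L\|y-y'\|_X$. Convolve $\Phi$ with a smooth compactly supported probability density and differentiate at the origin. The result is an interpolating linear rule of norm at most $L$, so $L\ge\Lambda(X)$. This is the linearization argument of Godefroy and Kalton (2003).

Parts (b) and (c) are proved in Section 5, and part (a) in Appendix A.3.

## 4 Grids and High-Dimensional Data

### 4.1 Regular grids

The exponent in Theorem 3(b) cannot be improved.

**Theorem 4.** *Let $p\ge2$ and $N\ge2$. For the grid $\{0,1/N,\dots,1\}^p$, which has $n=(N+1)^p$ points,*
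$$
c_p\,n^{1/p}\le\Lambda(X)\le C_p\,n^{1/p}(\log n)^{p-1}.
$$

The proof is in Appendix A.4. For $p\ge3$, a grid is thus polynomially more favorable to linear methods than a random sample from the same cube.

### 4.2 Random inputs in high dimension

**Theorem 5.** *Fix $K>1$, and draw the inputs independently and uniformly from the unit sphere of $\mathbb R^p$. With probability tending to one as $p\to\infty$,*

*(a) $\Lambda(X)\le11$ if $n\le p/4$;*

*(b) $c_K\sqrt n\le\Lambda(X)\le\sqrt n$ if $2d\le n\le p^K$.*

*In case (b), every linear rule whose matrix $H$ has operator norm at most one satisfies $\|T\|\ge c_K(\operatorname{tr}H-d)/\sqrt n$.*

The proof is in Appendix A.5. The last assertion applies to kernel ridge regression with any kernel, where $\operatorname{tr}H$ is the number of degrees of freedom.

## 5 Proof of the Main Result (Theorem 3)

Let $p\ge2$. We write $\theta,\vartheta$ for unit vectors of $\mathbb R^p$ and $\gamma$ for the angle between them.

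To verify (3), we will recover a coordinate $v_i$ from the values of $g_v$ on neurons whose kinks pass near $\xi_i$. The key point is that this can be done while suppressing the kinks that are nearly parallel to any prescribed hyperplane.

**Lemma 6.** *There is a smooth function $\psi$, with $|\psi(s)|+|\psi'(s)|\le C_p(1+|s|)^{-p-4}$, that has the following property. For all $\vartheta$, $z\in\mathbb R^p$ and $\delta>0$, the function*
$$
\xi\mapsto\delta^{-2}\iint\sin^2\!\gamma\ \psi\Big(\frac{b-\theta^Tz}{\delta}\Big)(\theta^T\xi-b)_+\,db\,d\theta
$$
*equals $1$ at $z$ and vanishes when $\|\xi-z\|_2\ge\delta$.*

*Proof.* Choose a smooth radial function $\varphi$, supported in the open unit ball, that equals $\|\xi\|_2^2/(2p-2)$ near the origin. Then $(\Delta-\partial_\vartheta^2)\varphi$ is supported in that ball and equals $1$ at the origin.

Fourier inversion in polar coordinates gives
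$$
\varphi(\xi)=\int F(\theta^T\xi)\,d\theta,\qquad F(s)=\frac1{2(2\pi)^p}\int_{\mathbb R}|t|^{p-1}\hat\varphi(te_1)e^{its}\,dt .
$$
The distributional derivative of order $p+j$ of $|t|^{p-1}t^j\hat\varphi(te_1)$ is a finite measure. Hence $F^{(j)}(s)=O((1+|s|)^{-p-j})$.

Set $\psi=F^{(4)}$, so that $F''(s)=\int(s-b)_+\psi(b)\,db$. Differentiating under the integral gives
$$
(\Delta-\partial_\vartheta^2)\varphi(\xi)=\int\sin^2\!\gamma\ F''(\theta^T\xi)\,d\theta .
$$
Replace $\xi$ by $(\xi-z)/\delta$ and rescale $b$. ∎

### 5.1 A lower bound from local affine dependencies

Fix $R,D\ge1$ and $0<\delta\le1$. In this subsection, constants depend only on $p$, $R$ and $D$.

A *site* is a point $z$ with $\|z\|_2\le R$ whose open $\delta$-ball contains no input other than possibly $z$. If $z=\xi_i$, we call the site *occupied* and put $v(z)=v_i$. Otherwise we call it *empty* and put $v(z)=0$. Summing Lemma 6 over the inputs with weights $v_i$ gives, for every $\vartheta$,
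$$
v(z)=\delta^{-2}\iint\sin^2\!\gamma\ \psi\Big(\frac{b-\theta^Tz}{\delta}\Big)g_v(\theta,-b)\,db\,d\theta. \tag{4}
$$

A *stencil* at $z$ is a function
$$
h_z(\vartheta,a)=(\vartheta^Tz-a)_++\sum_jc_j(\vartheta^T\zeta_j-a)_+ ,
$$
where the $\zeta_j\ne z$ are inputs within distance $D\delta$ of $z$, and
$$
(z,1)+\sum_jc_j(\zeta_j,1)=0,\qquad \sum_j|c_j|\le p+1.
$$
The affine dependency makes $h_z$ vanish when all its terms are active, and it vanishes trivially when all are inactive. Its coefficients also sum to zero. Therefore
$$
|h_z(\vartheta,a)|\le(p+1)D\delta\cdot 1\big[|\vartheta^Tz-a|\le D\delta\big]. \tag{5}
$$

Let $Z$ be a set of sites with pairwise distances at least $\delta$, each equipped with a stencil. Define functions of $(\vartheta,a,\theta,b)$ by
$$
E_z=\delta^{-2}\sin^2\!\gamma\ h_z(\vartheta,a)\,\psi\Big(\frac{b-\theta^Tz}{\delta}\Big),\qquad
E=\sum_{z\text{ occupied}}E_z-\sum_{z\text{ empty}}E_z .
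$$
Let $E^*$ be the supremum of $|E|$ over all arguments with $|b|\le2R$.

**Lemma 7.** *At every argument,*
$$
\sum_{z\in Z}|E_z|\le C\delta^{1-p},\qquad\sum_{z\in Z}E_z^2\le C\delta^{-p}. \tag{6}
$$
*If $Z$ has $m$ occupied sites, then $\Lambda(X)\ge cm/(1+E^*)$.*

*Proof.* For (6) we may assume $\sin\gamma>0$. Fix an integer $j$, and consider the sites with
$$
|\vartheta^Tz-a|\le D\delta,\qquad j\delta\le\theta^Tz-b<(j+1)\delta.
$$
Their open $\delta/2$-balls are disjoint. They lie in the ball of radius $R+1$ and in two slabs of width $O(\delta)$ that meet at angle $\gamma$. This region has volume at most $C\delta^2/\sin\gamma$, so there are at most $C\delta^{2-p}/\sin\gamma$ such sites. Summing over $j$ and using (5), we obtain
$$
\delta^{-2}\sin^2\!\gamma\sum_z|h_z(\vartheta,a)|\Big(1+\frac{|b-\theta^Tz|}\delta\Big)^{-2}\le C\delta^{1-p}. \tag{7}
$$
This proves the first bound in (6). The second follows because $|E_z|\le C/\delta$.

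If $|b|>2R$, then $|b-\theta^Tz|\ge|b|/2$. The remaining decay of $\psi$ improves (7) by a factor $C(\delta/|b|)^{p+2}$, so $|E|\le C|b|^{-4}$. Consequently, at every argument,
$$
|E|\le C(1+E^*)(1+|b|)^{-4}. \tag{8}
$$

If $\xi_i\in Z$, let column $i$ of $M$ be the coefficient vector of the stencil at $\xi_i$, including the entry $1$ in position $i$. Set the other columns to zero. Then $X^TM=0$ and $\operatorname{tr}M=m$. Since $v(z)=0$ at empty sites, (4) gives
$$
g_{Mv}(\vartheta,-a)=\sum_{z\text{ occupied}}v(z)h_z(\vartheta,a)=\iint E\cdot g_v(\theta,-b)\,db\,d\theta .
$$

Every $u$ with $w\ne0$ has the form $\|w\|_2(\vartheta,-a)$, and $g_{Mv}(\pm e_d)=0$. By (8), condition (3) therefore holds when $\pi$ is the image of
$$
C(1+E^*)(1+|b|)^{-4}\,db\,d\theta
$$
under $(\theta,b)\mapsto(\theta,-b)$. This measure satisfies $\int\|u\|_2\,d\pi\le C(1+E^*)$. Apply Lemma 1 with $H=I$. ∎

### 5.2 Separated inputs

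Since $\Lambda\ge1$, we may assume that $n$ is large. Put $\delta=\tau n^{-1/p}$ and $R=\sqrt p$, so that every input is a site.

Divide $[-1,1]^p$ into $q^p$ congruent cubes, where $q=\lfloor(n/(2p+4))^{1/p}\rfloor$. Their diameter is at most $D\delta$ for some $D=D(p,\tau)$. Within each cube, form as many disjoint groups of $p+2$ inputs as possible. At most $(p+1)q^p\le n/2$ inputs remain, so there are at least $n/(2p+4)$ groups.

Each group has an affine dependency. Divide it by a coefficient of largest absolute value. This gives a stencil at the corresponding input. Let $Z$ consist of these inputs, one from each group. By (6), $E^*\le C\delta^{1-p}$. Lemma 7 yields
$$
\Lambda(X)\ge cn\delta^{p-1}\ge c'n^{1/p},
$$
which proves (b).

### 5.3 Random inputs

For $p\ge3$, we need cancellation in $E$. The empty sites supply it, in the same way that a ghost sample does in symmetrization arguments. We again assume that $n$ is large.

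**Finding stencils.** Write the input law as $\mathsf P=\kappa\,\mathrm{Unif}(Q)+(1-\kappa)\mathsf P'$, where $Q$ is a cube and $\kappa>0$. Mark the samples drawn from the uniform component. Choose $R\ge1$ such that $Q$ lies in the ball of radius $R$.

Inside the unit cube, fix small balls $U_0,\dots,U_p,W_+,W_-$ and a number $\eta>0$ such that:

- $W_-$ is a translate of $W_+$;
- any choice of one point from each $U_j$ spans a simplex containing $W_+\cup W_-$;
- the balls are at distance at least $\eta$ from one another and from the boundary of the cube.

Divide $Q$ into $\lceil n^{1/p}\rceil^p$ congruent cells of side $\ell$, and place a scaled copy of this configuration in each. Put $\delta=\eta\ell$ and $D=\sqrt p/\eta$.

Call a cell *good* if it contains exactly $p+2$ samples, all marked, with one in each $U_j$ and one in $W_+\cup W_-$. At least half of the cells have $\mathsf P$-mass at most $2/n$. Each such cell is good with probability at least
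$$
n(n-1)\cdots(n-p-1)\,(c/n)^{p+2}(1-2/n)^n\ge c'.
$$
Changing one sample changes the number of good cells by at most two. By the bounded differences inequality, there are at least $cn$ good cells with probability at least $1-e^{-cn}$.

In a good cell, let $z_+\in W_+$ and $z_-\in W_-$ be the pair of translates one of which is the inner sample. Both points are sites, and exactly one is occupied. Give each of them the stencil obtained from its barycentric coordinates with respect to the $p+1$ outer samples. Let $Z$ consist of all these pairs. Its points have pairwise distances at least $\delta$.

If $p=2$, then (6) gives $E^*\le C/\delta\le C'\sqrt n$, and Lemma 7 finishes the proof.

**Cancellation.** Condition on the marked sample, except for which member of each pair $\{z_+,z_-\}$ is occupied. Moving an inner sample to its partner preserves the law of the marked sample. It also preserves the good cells and the pairs. Hence the occupation signs $\varepsilon$ are conditionally independent and uniform. The functions $E_{z_\pm}$ do not depend on these signs, and
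$$
E=\sum_{\text{good cells}}\varepsilon\,(E_{z_+}-E_{z_-}).
$$
By (6), the squared coefficients sum to at most $C\delta^{-p}\le C'n$. At each fixed argument, Hoeffding's inequality gives
$$
\Pr\big(|E|>t\sqrt n\big)\le2e^{-ct^2}.
$$

By (5), $E$ vanishes for $|a|>R+D$. On the compact set where $|a|\le R+D$ and $|b|\le2R$, it is $Cn^3$-Lipschitz. Indeed, it has at most $2n$ terms, each with Lipschitz constant at most $C\delta^{-3}$. This set has dimension $2p$ and admits an $n^{-3}$-net with at most $Cn^{6p}$ points.

Take $t$ to be a sufficiently large multiple of $\sqrt{\log n}$. A union bound gives $E^*\le C\sqrt{n\log n}$ with conditional probability at least $1-C/n$. Lemma 7 now yields $\Lambda(X)\ge c\sqrt{n/\log n}$, which proves (c). ∎

## 6 Concluding Remarks

We measured the distance between minimum norm ReLU interpolation and the class of all linear methods. It is bounded for one input variable and for random data in sufficiently high dimension. With two input variables, it already has the largest order that any $n$-dimensional norm allows. These results concern the norm of the predictor and make no claim about its test error.

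Some gaps remain. We do not know whether the factor $\sqrt{\log n}$ in Theorem 3(c) can be removed for $p\ge3$, or whether the logarithms in Theorem 4 are needed for $p\ge3$. Theorem 5 does not locate the transition within $p/4<n<2d$, and it does not cover sample sizes superpolynomial in a growing dimension.

## A Appendix

### A.1 The measure $\nu_f$ is well defined

We use the injectivity of the cosine transform: an even finite signed measure $\sigma$ on $\mathbb S$ is determined by the function $x\mapsto\int|x^Tu|\,d\sigma(u)$ (Schneider, 2014, Section 3.5).

Suppose $f_\mu=0$. Let $\mu_e$ be the even part of $\mu$, and put $L=\int u\,d\mu$. The identity $2(t)_+=|t|+t$ and homogeneity give
$$
\int|x^Tu|\,d\mu_e(u)=-L^Tx\qquad\text{whenever }x_d>0.
$$
By continuity, this also holds when $x_d=0$. The left side is even, so $L^Tx$ vanishes on that hyperplane. Thus $L=L_de_d$, and the left side equals $-L_d|x_d|$ on all of $\mathbb R^d$. By injectivity, $\mu_e$ is supported on $\{\pm e_d\}$. ∎

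### A.2 Proof of Proposition 2

Put $a_u=(Xu)_+$. Maximize $\det G$ over the compact convex hull of $\{a_ua_u^T:u\in\mathbb S\}$. The vectors $a_u$ span $\mathbb R^n$, so a maximizer $G=\sum_j\lambda_ja_{u_j}a_{u_j}^T$ is invertible. Differentiating $\log\det$ toward $a_ua_u^T$ gives $a_u^TG^{-1}a_u\le n$ for every $u\in\mathbb S$.

The kernel interpolant is
$$
Ty=\sum_j\lambda_j(a_{u_j}^TG^{-1}y)\,(x^Tu_j)_+.
$$
Since $\sum_j\lambda_j=1$, the Cauchy–Schwarz inequality gives
$$
\|Ty\|\le\sum_j\lambda_j|a_{u_j}^TG^{-1}y|\le(y^TG^{-1}y)^{1/2}.
$$
Take $y=a_u$ and apply (1). ∎

### A.3 Univariate inputs

The case $n=1$ follows from Proposition 2. Otherwise, sort the inputs and let $T$ be piecewise linear interpolation, extended affinely beyond the extreme inputs. An affine function $x^Tu=(x^Tu)_+-(-x^Tu)_+$ has norm at most $2\|u\|_2$.

Let $u\in\mathbb S$. If its kink is at an input or is not in $[\xi_1,\xi_n]$, then $T(Xu)_+$ is the neuron itself, zero, or $x^Tu$. In each case its norm is at most $2$.

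Otherwise, the kink lies between consecutive inputs. Write $u=\lambda u'+\lambda'u''$ with $\lambda,\lambda'\ge0$, where $u',u''$ are the unit neurons of the same orientation with kinks at those inputs. Since the inputs lie in $[-1,1]$, we have $u'^Tu''\ge0$, and hence $\lambda+\lambda'\le\sqrt2$. Moreover,
$$
(Xu)_+=\lambda(Xu')_++\lambda'(Xu'')_+.
$$
Therefore $\|T(Xu)_+\|\le2\sqrt2$. ∎

### A.4 Proof of Theorem 4

The lower bound is Theorem 3(b). For the upper bound we use trigonometric interpolation.

**The rule.** Extend $y$ to $N^{-1}\mathbb Z^p$ so that it is even and $2$-periodic in each coordinate. Expand it as $\sum_k\hat y_ke^{i\pi k^T\xi}$, where $k\in\{-N+1,\dots,N\}^p$. For $|s|\le r_0=\sqrt p$, Taylor's formula gives
$$
e^{i\omega s}=e^{-i\omega r_0}\big(1+i\omega(s+r_0)\big)-\omega^2\int_{-r_0}^{r_0}(s-b)_+e^{i\omega b}\,db .
$$
As in Klusowski and Barron (2018), we can therefore fix functions $f_k$ that equal $e^{i\pi k^T\xi}$ on $[0,1]^p$ and whose real and imaginary parts have norm at most $C(1+\|k\|_2^2)$. Set $Ty=\operatorname{Re}\sum_k\hat y_kf_k$.

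**Fourier coefficients of a neuron.** Fix $u\in\mathbb S$. Let $f$ be the even periodic extension of $(x^Tu)_+$ from the unit cube. It is continuous, piecewise affine and $1$-Lipschitz. On the torus, $\Delta f$ is a sum of at most $C$ bounded multiples of surface measures $\sigma$ on $(p-1)$-simplices of diameter at most $\sqrt p$. We need a standard type of estimate for polyhedra (compare Brandolini et al., 1997), uniformly in the simplex:
$$
\sum_{k\in\mathbb Z^p,\ \|k\|_2\le r}|\hat\sigma(\pi k)|\le Cr(\log r)^{p-1}\qquad(r\ge2). \tag{9}
$$

Let the simplex have vertices $z_0,\dots,z_{p-1}$ and volume $V$. By the Hermite–Genocchi formula, $|\hat\sigma(\omega)|$ is $(p-1)!\,V$ times the modulus of the divided difference of $e^{it}$ at the nodes $\omega^Tz_j$.

For sorted nodes $t_0\le\dots\le t_m$, that modulus is at most $C\prod_j(1+t_j-t_{j-1})^{-1}$. This is immediate if $t_m-t_0\le1$. Otherwise it follows inductively from the recursion for divided differences, since $t_m-t_0$ dominates every gap. Hence
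$$
|\hat\sigma(\omega)|\le CV\sum_{\text{orderings}}\ \prod_{j=1}^{p-1}\big(1+|\omega^T(z_j-z_{j-1})|\big)^{-1}.
$$
Each product varies by a bounded factor on unit cubes, so its lattice sum is bounded by a constant times its integral over a ball of radius $Cr$. Use as coordinates the numbers $\omega^T(z_j-z_{j-1})$ and the component of $\omega$ normal to the simplex. The Jacobian is $(p-1)!\,V$, and (9) follows.

**Aliasing.** By (9), the Fourier coefficients of $f$ satisfy
$$
\sum_{\|k\|_2\le r}\|k\|_2^2|\hat f_k|\le Cr(\log r)^{p-1}.
$$
In particular, they are absolutely summable. For $y=(Xu)_+$, the coefficient $\hat y_k$ is the sum of $\hat f_{k'}$ over $k'\equiv k\pmod{2N}$. For these indices, $\|k\|_2\le\min(\|k'\|_2,\sqrt pN)$. Summing over dyadic shells gives
$$
\|Ty\|\le C\sum_{k'}|\hat f_{k'}|\big(1+\min(\|k'\|_2,N)^2\big)\le CN(\log N)^{p-1}.
$$
Apply (1). ∎

### A.5 Proof of Theorem 5

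Let $\Xi\in\mathbb R^{n\times p}$ have rows $\xi_i^T$, and let $\|\Xi\|$ denote its operator norm. We obtain $\Xi$ by normalizing the rows of a standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, that matrix has all its singular values between $|\sqrt p-\sqrt n|-t$ and $\sqrt p+\sqrt n+t$ (Davidson and Szarek, 2001). For $n\le p^K$, its row norms are all $(1+o(1))\sqrt p$ with probability tending to one.

Thus, with probability tending to one, $\Xi$ has condition number at most $4$ in case (a), and $\|\Xi\|\le3\sqrt{n/p}$ in case (b). In both cases we use the deterministic bound
$$
\|(Xu)_+-(u_d)_+\mathbf 1\|_2\le\|\Xi\|\,\|w\|_2. \tag{10}
$$

**Case (a).** Let $\bar y$ be the mean label, and set
$$
(Ty)(\xi)=\bar y+\xi^T\Xi^\dagger(y-\bar y\mathbf 1).
$$
This rule interpolates, because $\Xi$ has full row rank. For $y=(Xu)_+$ with $u\in\mathbb S$, we have $|\bar y|\le\sqrt2$, and (10) gives $\|y-\bar y\mathbf 1\|_2\le\|\Xi\|$. Hence $\|Ty\|\le2(\sqrt2+4)<11$.

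**Case (b).** Fix an even integer $k\ge4K$. For $i\ne j$,
$$
\Pr\big(|\xi_i^T\xi_j|>p^{-1/3}\big)\le2e^{-p^{1/3}/2}.
$$
With probability tending to one, we therefore have $|\xi_i^T\xi_j|^k\le1/(2n)$ for all $i\ne j$. By diagonal dominance, every entrywise power $(\Xi\Xi^T)^{\circ l}$ with $l\ge k$ then has its eigenvalues in $[1/2,3/2]$.

Let $w$ be a standard Gaussian vector and put $G=g_v(w,0)$. Let $a_l$ be the coefficients of the ReLU in the orthonormal Hermite basis. They satisfy $\sum_la_l^2=1/2$, and $a_k\ne0$ because $k$ is even. The Hermite component of $G$ of degree $l$ has squared $L^2$ norm $a_l^2\,v^T(\Xi\Xi^T)^{\circ l}v$. If $P$ is the sum of the components of degree at most $k$, it follows that
$$
\|P\|_{L^2}^2\ge\tfrac12a_k^2\|v\|_2^2,\qquad\|G-P\|_{L^2}^2\le\tfrac34\|v\|_2^2 .
$$
In particular, $\|G\|_{L^2}\le C_k\|P\|_{L^2}$.

Gaussian hypercontractivity gives $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$ for polynomials of degree at most $k$ (Janson, 1997, Chapter 5). By Hölder's inequality,
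$$
\|P\|_{L^2}^2=\mathbb E[GP]\le\|G\|_{L^{4/3}}\|P\|_{L^4}\le3^{k/2}\|G\|_{L^1}^{1/2}\|G\|_{L^2}^{1/2}\|P\|_{L^2}.
$$
Combining these estimates yields
$$
\|v\|_2\le C_k'\,\mathbb E|g_v(w,0)|\qquad\text{for all }v\in\mathbb R^n. \tag{11}
$$

Let $M$ be the orthogonal projection onto $\ker X^T$. Since $M\mathbf 1=0$, (10) gives
$$
|g_{Mv}(u)|\le\|w\|_2\,\|\Xi\|\,\|v\|_2 .
$$
By (11), condition (3) holds when $\pi$ is $C_k'\|\Xi\|$ times the law of $(w,0)$. For this measure,
$$
\int\|u\|_2\,d\pi\le C_k'\|\Xi\|\sqrt p\le3C_k'\sqrt n.
$$

Finally, suppose that $H$ has operator norm at most one. Since $I-M$ is an orthogonal projection of rank at most $d$, we have $\operatorname{tr}(H^TM)\ge\operatorname{tr}H-d$. Lemma 1 gives
$$
\|T\|\ge\frac{\operatorname{tr}H-d}{3C_k'\sqrt n}.
$$
Taking $H=I$ and using $n\ge2d$ proves the lower bound on $\Lambda(X)$. The upper bound is Proposition 2. ∎
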